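# Nonexistence of Symmetric Proper Bayes Minimax Estimators of a Normal Mean Vector for Fixed Quadratic Loss and Unknown Covariance Matrix ($n\ge p$)

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal with mean $\theta$ and completely unknown covariance matrix $\Sigma$, and let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n\ge p\ge 3$ degrees of freedom. The loss is $(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, with $Q$ known and positive definite. For known $\Sigma$, proper Bayes minimax estimators exist whenever $p\ge5$. It is shown that for unknown $\Sigma$, no proper prior on $(\theta,\Sigma)$ which is invariant under the orthogonal group of $Q$ has a minimax Bayes estimator, however large $p$ and $n$ may be. Invariance can be weakened to a moment condition. The conclusion extends to invariant improper priors which, after division by $\operatorname{tr}(Q\Sigma)$, integrate $(1+|\theta|)^{-b}(1+\operatorname{tr}\Sigma^{-1})^{-K}$ for some $b<2$ and some $K$. The exponent 2 is exact: for $b=2$ there exist invariant priors whose generalized Bayes estimators are both admissible and minimax.

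*Key words and phrases.* Minimax, proper Bayes, admissibility, normal mean, quadratic loss, unknown covariance matrix, Wishart distribution.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(n,\Sigma)$ are independent, where $n\ge p\ge3$ and nothing is known about the positive definite matrix $\Sigma$. The mean $\theta$ is to be estimated under the loss

$$L(\delta;\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma), \tag{1.1}$$

where $Q$ is a given positive definite matrix. The estimator $X$ is minimax with constant risk 1, so $\delta$ is minimax if and only if its risk $R(\delta;\theta,\Sigma)$ never exceeds 1.

When $\Sigma$ is known, an estimator can be both minimax and proper Bayes. Strawderman (1971) showed this for $\Sigma=Q=I$ and $p\ge5$, and Strawderman (1972) showed that no spherically symmetric prior will serve when $p\le4$. Berger (1976) extended the construction to all known $\Sigma$ and $Q$. Strawderman (1973) extended it to $\Sigma=\sigma^2I$ with $\sigma^2$ unknown, given enough degrees of freedom. For later work in these models see Fourdrinier, Strawderman and Wells (1998), Maruyama and Strawderman (2020), and Bhagwat, Strawderman and George (2026).

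For completely unknown $\Sigma$ and the loss (1.1), estimators dominating $X$ were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979, 1986), and Berger and Haff (1983). Gleser (1979, Section 3) pointed out that some of his rules have known-covariance analogues which are generalized Bayes and admissible, and doubted that these properties survive when $\Sigma$ is estimated. Lin and Tsai (1973) obtained generalized Bayes minimax estimators, but for the different loss $(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$. For (1.1), we know of no earlier result on proper Bayes minimaxity, or on the existence of an admissible generalized Bayes minimax estimator. The present paper settles the first question for spherically symmetric priors, and answers the second affirmatively.

Replacing $X$ by $Q^{1/2}X$, we take $Q=I$ from now on. (For general $Q$, "orthogonal" below means $\Gamma'Q\Gamma=Q$.) Write $\vartheta=(\theta,\Sigma)$, and let $\phi_\vartheta$ be the density of $X$. A prior $\pi$, proper or not, enters only through $\nu=\pi/\operatorname{tr}\Sigma$. Its generalized Bayes estimator is $\delta_\nu=X+M(X,W)/m(X,W)$, where

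$$\binom{m(x,W)}{M(x,W)}=\int\binom{1}{\theta-x}\phi_\vartheta(x)\,|\Sigma|^{-n/2}e^{-\operatorname{tr}(\Sigma^{-1}W)/2}\,\nu(d\vartheta). \tag{1.2}$$

We measure the size of $\nu$ by the condition

$$0<\int w_{b,K}\,d\nu<\infty,\qquad w_{b,K}(\vartheta)=(1+|\theta|)^{-b}(1+\operatorname{tr}\Sigma^{-1})^{-K}. \tag{1.3}$$

If $\pi$ is proper, (1.3) holds with $b=0$ and $K=1$.

Let $\bar\nu$ be the average of $\nu$ over the maps $(\theta,\Sigma)\mapsto(\Gamma\theta,\Gamma\Sigma\Gamma')$, with $\Gamma$ uniform on the orthogonal group. The prior is *spherically symmetric* if $\nu=\bar\nu$. This is a joint symmetry. The distribution of the eigenvalues of $\Sigma$ is arbitrary, and the distribution of $\theta$ may depend on $\Sigma$ in any equivariant way, as it does in the priors of Berger (1976). A weaker requirement is that

$$\varrho=d\nu/d\bar\nu\ \text{ exists, and }\ \int\varrho^{\,q}\,w_{b,K}\,d\nu<\infty\ \text{ for all }q>0. \tag{1.4}$$

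Examples are given in Section 4.

**THEOREM 1.1.** *Let $n\ge p\ge3$. Suppose that $\nu$ satisfies (1.3) for some $0\le b<2$ and $K\ge0$, and that $\nu$ is spherically symmetric or, more generally, satisfies (1.4). Then $\delta_\nu$ is not minimax. In particular, no spherically symmetric proper prior has a minimax Bayes estimator.*

**THEOREM 1.2.** *Let $n\ge p\ge3$, let $\delta_1$ be any minimax estimator, and let $0\le t<1$. There is a measure $\nu$, satisfying (1.3) with $b=K=2$, such that $\delta_\nu$ is admissible and*

$$1-R(\delta_\nu;\vartheta)\ge t\,[1-R(\delta_1;\vartheta)]\quad\text{for all }\vartheta .$$

*In particular, $\delta_\nu$ is minimax. If the risk of $\delta_1$ is orthogonally invariant, as it is for $X$ and for the rules of Gleser (1979), then $\nu$ can be taken spherically symmetric.*

Thus a spherically symmetric prior satisfying (1.3) for some $K$ can have a minimax estimator if and only if $b\ge2$. The critical exponent depends on neither $p$ nor $n$. It corresponds to giving mass of order $r^2$ to the ball $|\theta|\le r$, as the harmonic prior $|\theta|^{2-p}$ does.

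The idea behind Theorem 1.1 is as follows. When $\Sigma$ is nearly of rank two, there is almost no Stein effect. A minimax estimator can therefore hardly shrink when $W$ is nearly of rank two and $X$ lies near the corresponding plane. On the other hand, a Bayes estimator which does not shrink at such points must come from a prior whose mass grows at least as fast as area in the plane. The second statement is proved by an inequality modelled on the monotonicity formula for minimal surfaces [Allard (1972)].

## 2. Proof of Theorem 1.1

Superscripts on $E$ show the variables being averaged, and $d\Gamma$ is Haar probability measure on the orthogonal group. Throughout, $0<\varepsilon\le1/8$. Positive constants $c,C$ may change from line to line. They may depend on $n,p,\nu,b,K$ and on the auxiliary numbers $\sigma,\lambda,q$ below, but never on $\varepsilon,\vartheta,r,R,L$ or $T$.

We first record some crude bounds. Let $l=1+\lambda_{\max}(\Sigma)$, $\tau=1+\operatorname{tr}\Sigma^{-1}$ and $K_1=2K+p(n+1)$. For $\lambda>0$,

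$$|\Sigma|^{-1/2}\le l^{-1/2}\tau^{p/2},\qquad \tau^{K_1/2}e^{-\lambda\varepsilon^2\operatorname{tr}\Sigma^{-1}}\le C\varepsilon^{-K_1}. \tag{2.1}$$

Since $|\theta|\le|x|+l^{1/2}|\Sigma^{-1/2}(x-\theta)|$, we have for $r\ge1$, $|x|\le2r$ and $0\le a\le3$,

$$(1+|\theta|)^a\phi_{\theta,\Sigma}(x)\le C(r^a+l^{a/2})\,\phi_{\theta,2\Sigma}(x). \tag{2.2}$$

For $b\le2$ and the same $r,x$, these give

$$(1+|\theta|)\,\phi_\vartheta(x)\,|\Sigma|^{-n/2}e^{-\lambda\varepsilon^2\operatorname{tr}\Sigma^{-1}}\le C\varepsilon^{-K_1}r^3\,w_{b,K}(\vartheta). \tag{2.3}$$

Hence (1.3) with $b\le2$ makes $m$ and $M$ finite and continuous for $W>0$.

The first lemma contains all that we use about minimaxity. Its logarithmic cutoff is the one familiar from proofs of admissibility in two dimensions; see Brown (1971).

**LEMMA 2.1.** *Let $X+g(X,W)$ be minimax, with $g$ continuous, and put*

$$G^2(x,W)=\int|g(\Gamma x,\Gamma W\Gamma')|^2\,d\Gamma .$$

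*Let $T\ge1$, $\Sigma_T=\operatorname{diag}(T,1,\varepsilon^2,\dots,\varepsilon^2)$ and $W\sim\mathcal W_p(n,4\Sigma_T)$. Then for $0<L\le e^{1/(8\varepsilon)}$,*

$$\int_L^{2L}E^WG^2(re_1,W)\,dr\le C\varepsilon\,\frac TL\Big(1+\frac{\sqrt T}{L}\Big)^{p-2},$$

*where $e_1$ is the first coordinate vector and $C$ depends only on $n$ and $p$.*

PROOF. The estimator $X+g(10X,100W)/10$ is also minimax. It therefore suffices to prove the bound with $\Sigma_T/25$ in place of $4\Sigma_T$.

Let $\bar g(x,W)=\int\Gamma'g(\Gamma x,\Gamma W\Gamma')\,d\Gamma$, $\mu=E_\vartheta\bar g$ and $h=E_\vartheta G^2$. Minimaxity gives $|\mu|^2\le h\le4\operatorname{tr}\Sigma$. As the model is a regular exponential family, $\mu$ is smooth in $\vartheta$. Take $\Sigma=\Sigma_T$, with diagonal entries $t_1\ge\dots\ge t_p$. Averaging the minimax inequality over $\Gamma$ gives

$$h+2\sum_j t_j\,\partial\mu_j/\partial\theta_j=E_\vartheta[G^2+2(X-\theta)'\bar g]\le0, \tag{2.4}$$

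and the Cauchy–Schwarz inequality gives $|t_j\,\partial\mu_j/\partial\theta_j|\le(t_jh)^{1/2}$.

Now differentiate the identity $\mu(\Gamma\theta,\Gamma\Sigma\Gamma')=\Gamma\mu(\theta,\Sigma)$ along the rotations of the $(i,j)$ coordinate plane, $i<j$. The score for the resulting change in $\Sigma$ has variance $(n+1)(t_i-t_j)^2/(t_it_j)$. Consequently

$$\Big|\theta_i\frac{\partial\mu}{\partial\theta_j}-\theta_j\frac{\partial\mu}{\partial\theta_i}\Big|\le C(t_i/t_j)^{1/2}h^{1/2}. \tag{2.5}$$

Restrict attention to $\theta=(\sqrt T\eta_1,\eta_2,0,\dots,0)'$, and write $\partial_i=\partial/\partial\eta_i$. For $j\ge3$, (2.5) with $i=1,2$ and the bound following (2.4) show that $|t_j\,\partial\mu_j/\partial\theta_j|\le C\varepsilon h^{1/2}/(1+|\eta|)$. Thus (2.4), and (2.5) with $(i,j)=(1,2)$, yield

$$\tfrac12h+2(\sqrt T\,\partial_1\mu_1+\partial_2\mu_2)\le\frac{C\varepsilon^2}{1+|\eta|^2},\qquad |\eta_1\partial_2\mu_2-T^{-1}\eta_2\partial_1\mu_2|\le Ch^{1/2}. \tag{2.6}$$

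Put $\zeta=(1+\eta_2^2)^{1/2}$, $\omega=\zeta^{-1}(1+|\eta_1|/\zeta)^{-2/3}$, and

$$\psi=(1-\varepsilon\log\zeta^2)_+,\qquad\psi_0=(1-\varepsilon\log(\zeta^2+\eta_1^2))_+,\qquad\chi=(\psi^2-\psi_0^2)/\eta_1 .$$

Since $0\le\psi^2-\psi_0^2\le2\varepsilon\psi\log(1+\eta_1^2/\zeta^2)$, direct differentiation gives, almost everywhere,

$$|\partial_2\psi_0^2|+|\chi|+|\eta_2\partial_1\chi|\le C\varepsilon\psi\omega .$$

Multiply the first inequality in (2.6) by $\psi^2k^2$, where $k=(1-|\eta_1|/N)_+$, and integrate over $\eta$. Use the decomposition

$$\psi^2\partial_2\mu_2=\psi_0^2\partial_2\mu_2+\chi\,(\eta_1\partial_2\mu_2-T^{-1}\eta_2\partial_1\mu_2)+T^{-1}\chi\eta_2\,\partial_1\mu_2 .$$

Bound the middle term by (2.6), and integrate by parts in the other two terms and in the term $\partial_1\mu_1$. With all integrals taken over $\{\psi>0,\ |\eta_1|<N\}$, the result is

$$\int h\psi^2k^2\le C\int h^{1/2}\psi k\,(\varepsilon\omega+\sqrt T/N)+C\varepsilon^2\int\omega^2 .$$

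Here $\int\omega^2\le C\int_{\psi>0}\zeta^{-1}d\eta_2\le C/\varepsilon$. Applying the Cauchy–Schwarz inequality and letting $N\to\infty$, we obtain

$$\int h\psi^2\,d\eta\le C\varepsilon. \tag{2.7}$$

It remains to pass to the ray through $e_1$. Write $x=\Sigma_T^{1/2}y$, $y=(y_1,y_2,y_*')'$ and $\ell=L/\sqrt T$. Consider the set

$$\mathcal R=\{y:\ y_1>0,\ |y_2|\le\ell/2,\ |y_*|\le\min(1,\ell/2),\ L\le|x|\le2L\}.$$

Since $\psi\ge1/2$ for $|\eta_2|\le e^{1/(8\varepsilon)}$, the marginal density of $y$ under $\psi^2d\eta$ is at least $c$ on $\mathcal R$. By (2.7),

$$\int_{\mathcal R}E^WG^2(x,W)\,dy\le C\varepsilon,\qquad W\sim\mathcal W_p(n,\Sigma_T). \tag{2.8}$$

On $\mathcal R$ we have $y_2^2+|y_*|^2\le\ell^2/2\le y_1^2$. Write $x/|x|=e_1\cos\varphi+v\sin\varphi$, with $v$ a unit vector orthogonal to $e_1$ and $0\le\varphi<\pi/2$. Then $|\Sigma_T^{-1/2}v|\sin\varphi\le T^{-1/2}$ and $|\Sigma_T^{1/2}v|\le1$. The rotation

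$$\Gamma=I+(e_1v'-ve_1')\sin\varphi-(e_1e_1'+vv')(1-\cos\varphi)$$

takes $x$ to $|x|e_1$, and a term by term bound gives $\|\Sigma_T^{-1/2}\Gamma'\Sigma_T^{1/2}\|\le5$. So the density of $\mathcal W_p(n,\Gamma\Sigma_T\Gamma')$ is at least $5^{-np}$ times that of $\mathcal W_p(n,\Sigma_T/25)$. As $G$ is invariant, the integrand in (2.8) is at least $5^{-np}E^WG^2(|x|e_1,W)$ with $W\sim\mathcal W_p(n,\Sigma_T/25)$.

Finally, for fixed $(y_2,y_*)$ the radius $r=|x|$ runs through $[L,2L]$ with $dy_1\ge T^{-1/2}dr$. The pair $(y_2,y_*)$ ranges over a set of volume at least $c\,\ell\min(1,\ell)^{p-2}$. The lemma follows. □

We next construct the vector field against which $M$ will be integrated. Let $\Psi$ be positive definite and $\Omega=\Psi^{-1}$. For orthonormal vectors $u,z$ and numbers $r,s>0$, $0<\beta\le2$, define

$$A=u'\Omega u,\quad B=u'\Omega z,\quad D=z'\Omega z,\quad\hat A=A+r^{-2},\quad\xi=Au+Bz,$$

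$$\alpha=\hat A^{-3/2}\exp\{-\tfrac12[\beta^2(D-B^2/\hat A)+s(A+D)]\},\qquad Y(ru)=r^{-1}E^z[\alpha\xi]. \tag{2.9}$$

In the expectation, $z$ is uniform on the unit sphere of $u^\perp$. The field $Y$ is smooth away from the origin.

**LEMMA 2.2.** *For every positive definite $\Psi$, at the point $x=ru$,*

(a) $E^z\alpha\le r\,u'\Psi Y\le A\,(u'\Psi u)\,E^z\alpha$;

(b) $\operatorname{div}(\Psi Y)\ge-4r^{-3}\,u'\Psi Y$;

(c) $u'Y\ge0$ *and* $r\,u'Y+r^2|\operatorname{div}Y|\le C\,E^z[\alpha(1+A+D)^2]$.

PROOF. Put $U=u'\Psi\xi-1$ and $H=z'\Psi\xi$, so that $r\,u'\Psi Y=E^z[\alpha(1+U)]$.

(a) Let $\Omega_0$ be the compression of $\Omega$ to $u^\perp$, and let $v=\Omega u-Au$. Then $B=v'z$ and $D=z'\Omega_0z$. The formulas for a partitioned inverse give

$$A\,u'\Psi u-1=(u'\Psi u)\,v'\Omega_0^{-1}v,\qquad U=(u'\Psi u)\,v'(I-zz')\Omega_0^{-1}v .$$

The weight $\alpha$ depends on $z$ only through $z'\Omega_1z$, where $\Omega_1=\Omega_0-a\,vv'$ and $a=\beta^2/[(\beta^2+s)\hat A]<1/A$. Since $v'\Omega_0^{-1}v<A$, the matrix $\Omega_1$ is positive definite on $u^\perp$, and

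$$\Omega_0^{-1}v=(1-a\,v'\Omega_0^{-1}v)\,\Omega_1^{-1}v$$

is a positive multiple of $\Omega_1^{-1}v$. By symmetry under sign changes, the nonnegative definite matrices $E^z[\alpha zz']$ and $E^z[\alpha(I-zz')]$ are diagonal in an eigenbasis of $\Omega_1$. Their products with $\Omega_1^{-1}$ are therefore nonnegative definite. It follows that

$$0\le E^z[\alpha U]\le(A\,u'\Psi u-1)\,E^z\alpha, \tag{2.10}$$

which is (a).

(b) As $x$ moves away from $ru$, carry $z$ along by the plane rotation taking $u$ to $x/|x|$. This preserves the uniform distribution of $z$. We may thus differentiate under $E^z$, and compute the trace in an orthonormal basis containing $u$ and $z$.

Let a dot denote $r$ times a directional derivative. In the direction $u$, only $r$ changes. In the direction $z$,

$$\dot u=z,\quad\dot z=-u,\quad\dot A=2B,\quad\dot B=D-A,\quad\dot D=-2B,\quad\dot\xi=Bu+Dz .$$

In a direction $e$ orthogonal to $u$ and $z$,

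$$\dot u=e,\quad\dot z=0,\quad\dot A=2e'\Omega u,\quad\dot B=e'\Omega z,\quad\dot D=0,\quad\dot\xi=Ae+\dot Au+\dot Bz .$$

Let $P=I-uu'-zz'$. Then $\Psi P\Omega u=u-\Psi\xi$ and $\Psi P\Omega z=z-\Psi(Bu+Dz)$. In particular,

$$\xi'\Psi P\Omega u=-(AU+BH),\qquad\xi'\Psi P\Omega z=-(BU+DH).$$

Summing over the basis, and regarding $\alpha$ as a function of $(r,A,B,D)$, we find

$$r^2\operatorname{div}(\Psi Y)=E^z\big[\alpha\,(A\operatorname{tr}P\Psi-3U+\mathcal D\log\alpha)\big],$$

where

$$\mathcal D=(1+U)\,r\partial_r-2AU\,\partial_A-(BU+AH)\,\partial_B-2BH\,\partial_D .$$

Let $N=AU+BH=\xi'\Psi\xi-A$. Then $N\ge0$, because $A^2=(u'\xi)^2\le A\,\xi'\Psi\xi$. With $\rho=r^{-2}$,

$$\mathcal D\hat A=-2\rho-2\hat AU,\qquad\mathcal D(A+D)=-2N,\qquad\mathcal D\Big(D-\frac{B^2}{\hat A}\Big)=-2\rho\Big(\frac{N-AU}{\hat A}+\frac{B^2}{\hat A^2}\Big).$$

The factor $\hat A^{-3/2}$ thus cancels the term $-3U$, and

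$$r^2\operatorname{div}(\Psi Y)=E^z\Big[\alpha\Big(A\operatorname{tr}P\Psi+\frac{3\rho}{\hat A}+sN+\frac{\beta^2\rho N}{\hat A}+\frac{\beta^2\rho B^2}{\hat A^2}\Big)\Big]-\frac{\beta^2\rho A}{\hat A}E^z[\alpha U].$$

The first expectation is nonnegative, and $0\le E^z[\alpha U]\le r\,u'\Psi Y$ by (2.10). This proves (b).

(c) We have $r\,u'Y=A\,E^z\alpha$. The same derivatives give

$$r^2\operatorname{div}Y=E^z\big[\alpha\{(p-3)A+D\}+Ar\,\partial_r\alpha+B\dot\alpha\big],$$

where $\dot\alpha$ is taken in the direction $z$. Moreover,

$$\frac{r\,\partial_r\alpha}{\alpha}=\frac{3\rho}{\hat A}+\frac{\beta^2\rho B^2}{\hat A^2},\qquad\frac{B\dot\alpha}{\alpha}=-\frac{3B^2}{\hat A}+\beta^2\Big[B^2+\frac{B^2(D-A)}{\hat A}-\frac{B^4}{\hat A^2}\Big].$$

Now use $B^2\le AD$ and $\max(A,\rho)\le\hat A$. □

The field $Y$ depends on $\Psi$, which will involve the unknown $\Sigma$. The next lemma represents it as a Laplace transform, so that it can be produced by integrating (1.2) over $W$.

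**LEMMA 2.3.** *Let $0<\sigma\le1$ and $r\ge1$. Let $\mathcal V$ be the set of symmetric $2\times2$ matrices with $V\ge\sigma I$ and $V_{22}\le6$. There is a function $y_r:\mathcal V\to\mathbb R^2$, not depending on $(A,B,D)$, such that $|y_r(V)|\le CV_{11}^{-1/2}e^{-V_{11}/(4r^2)}$ and*

$$\int_\sigma^{2\sigma}\!\!\int_\sigma^{2\sigma}\alpha\binom AB\,d\beta\,ds=\int_{\mathcal V}y_r(V)\,e^{-(AV_{11}+2BV_{12}+DV_{22})/2}\,dV .$$

PROOF. For real $a$ and $t\ge0$, let $(V_{11},V_{12},V_{22})=(a^2+t+s,\ a\beta,\ \beta^2+s)$. Then $V\in\mathcal V$. Put

$$f(a,t)=\exp\{-\tfrac12[AV_{11}+2BV_{12}+DV_{22}+(a^2+t)/r^2]\}.$$

Completing the square in $a$ gives

$$\sqrt{2\pi}\,\alpha\binom AB=\int\binom1{-a/\beta}f(a,0)\,da-\frac1{2r^2}\binom10\iint f(a,t)\,da\,dt .$$

Integrate over $\beta$ and $s$. In the first term, change variables from $(a,\beta,s)$ to $V$. This map is one-to-one, with Jacobian $2(a^2+\beta^2)$. In the second term, for fixed $s$, change variables from $(a,\beta,t)$ to $V$, with Jacobian $2\beta^2$. The two contributions to $y_r$ are bounded by $CV_{11}^{-1/2}e^{-V_{11}/(2r^2)}$ and $Cr^{-2}e^{-V_{11}/(2r^2)}$. Both satisfy the stated bound. □

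We now prove the theorem. Suppose that $\delta_\nu$ is minimax, so that Lemma 2.1 applies to $g=M/m$. For each $\vartheta$, take $\Psi=\Sigma+\varepsilon^2I$ in (2.9), and put $\Lambda=A+D+\varepsilon^2\operatorname{tr}\Sigma^{-1}$. Let $u$ be uniform on the unit sphere. For $r\ge1$ and $\lambda>0$, define

$$\mathcal I_\lambda(r)=r^{p-2}\int E^{u,z}\big[\phi_\vartheta(ru)\,\hat A^{-3/2}e^{-\lambda\Lambda}\big]\,|\Sigma|^{-n/2}\,d\nu,$$

$$\mathcal J_\lambda(r)=r^{p-2}\int E^u[\phi_\vartheta(ru)]\;l\min(r,l^{1/2})\,e^{-\lambda\varepsilon^2\operatorname{tr}\Sigma^{-1}}|\Sigma|^{-n/2}\,d\nu .$$

Since $A+D\le\operatorname{tr}\Sigma^{-1}$, we have

$$\mathcal I_1(1)\ge c>0\quad\text{for all }\varepsilon. \tag{2.11}$$

We shall contradict this by showing that $\mathcal I_1(1)\to0$ as $\varepsilon\to0$.

*Upper bounds from (1.3).* Because $\hat A\ge\max(l^{-1},r^{-2})$, we have $\mathcal I_\lambda\le\mathcal J_\lambda$. Because $n\ge3$, (2.1) gives

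$$l\min(r,l^{1/2})\,|\Sigma|^{-n/2}\le\min(1,rl^{-1/2})\,\tau^{np/2}.$$

For $r,R\ge1$, it follows from (2.1), (2.2) with $a=b$, and (1.3) that

$$\mathcal J_\lambda(r)\le C\varepsilon^{-K_1}r^p,\qquad\frac1R\int_R^{2R}\mathcal J_\lambda(r)\,dr\le C\varepsilon^{-K_1}R^{b-2}. \tag{2.12}$$

For the first bound, use $\phi_{\theta,2\Sigma}\le l^{-1/2}\tau^{p/2}$. For the second, integrate in polar coordinates and use

$$P_{\theta,2\Sigma}(|X|\le2R)\le C\min(1,Rl^{-1/2}),\qquad(R^b+l^{b/2})\min(1,R^2/l)\le2R^b .$$

*The monotonicity inequality.* Fix $0<\sigma\le1$. From now on, $Y$ denotes the field (2.9) integrated over $\beta,s\in[\sigma,2\sigma]$. Put

$$\kappa=|\Sigma|^{-n/2}\,|I+\varepsilon^2\Sigma^{-1}|^{-(n+1)/2}\,e^{-\sigma\varepsilon^2\operatorname{tr}\Sigma^{-1}/2},$$

$$\Phi(r)=r^{p-1}\!\int E^u[\phi_\vartheta(ru)\,u'\Sigma Y(ru)]\,\kappa\,d\nu,\qquad F(r)=r^{p-1}\!\int E^u[\phi_\vartheta(ru)\,(\theta-ru)'Y(ru)]\,\kappa\,d\nu .$$

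For these values of $\beta$ and $s$,

$$c\,\hat A^{-3/2}e^{-3\sigma\Lambda}\le\alpha\kappa|\Sigma|^{n/2}\le\hat A^{-3/2}e^{-\sigma\Lambda/2}.$$

Since $\Sigma=\Psi-\varepsilon^2I$, parts (a) and (c) of Lemma 2.2 give

$$c\,\mathcal I_{3\sigma}-C\varepsilon^2\mathcal I_{\sigma/4}\le\Phi\le C\mathcal J_{\sigma/2}. \tag{2.13}$$

Next, $\operatorname{div}(\phi_\vartheta\Sigma Y)=\phi_\vartheta\,[\operatorname{div}(\Sigma Y)+(\theta-x)'Y]$. Apply the divergence theorem to $e^{-2/|x|^2}\phi_\vartheta\Sigma Y$ on the shell $r_1\le|x|\le r_2$, where $r_1\ge1$. The derivative of the factor $e^{-2/|x|^2}$ compensates for the negative term in Lemma 2.2(b). The error from replacing $\Psi$ by $\Sigma$ is bounded by Lemma 2.2(c). Integration against $\kappa\,d\nu$ then gives

$$e^{-2/r_1^2}\Phi(r_1)\le e^{-2/r_2^2}\Phi(r_2)+\int_{r_1}^{r_2}\big[\,|F(r)|+C\varepsilon^2r^{-1}\mathcal I_{\sigma/4}(r)\big]\,dr. \tag{2.14}$$

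*The bound on $F$.* For $V\in\mathcal V$, let $S_V$ be the $p\times(n+1)$ matrix with $V^{1/2}$ in its upper left corner and zeros elsewhere. Let $Z$ be a standard normal matrix of the same size, and put

$$W_V=(S_V+\varepsilon Z)(S_V+\varepsilon Z)'+\sigma\varepsilon^2I .$$

If $u,z$ are the first two columns of an orthogonal matrix $\Gamma$, a Gaussian integration gives

$$|\Sigma|^{-n/2}\,E^Z\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Gamma W_V\Gamma')\}=\kappa\,e^{-(AV_{11}+2BV_{12}+DV_{22})/2}.$$

Hence, by Lemma 2.3 and (1.2),

$$F(r)=r^{p-2}\iint_{\mathcal V}y_r(V)'\,[u\ \ z]'\,E^ZM(ru,\Gamma W_V\Gamma')\,dV\,d\Gamma. \tag{2.15}$$

The integrals converge absolutely, locally uniformly in $r$, by (2.3).

Let $\bar m$ be defined as $m$ is, but from $\bar\nu$; it is orthogonally invariant. Split $\nu$ according to whether $\varrho\le\varepsilon^{-1/4}$. By (2.3), (1.4) and Markov's inequality, for any $q>0$,

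$$|M|=m|g|\le\big(\varepsilon^{-1/4}\bar m+C\varepsilon^{q/4-K_1}r^3\big)\,|g| \tag{2.16}$$

at the points occurring in (2.15). (For a symmetric prior, simply $m=\bar m$.) The average of $|g|$ over $\Gamma$ is at most $G(re_1,W_V)$.

For $T=1,2,4,\dots$, let $\mathcal V_T=\{V\in\mathcal V:T\le1+V_{11}<2T\}$. On $\mathcal V$ we have $V_{12}^2\le(1-\sigma/6)V_{11}V_{22}$, and so

$$c\operatorname{diag}(T,1)\le V\le C\operatorname{diag}(T,1)\quad\text{on }\mathcal V_T .$$

Let $P_T$ be the measure induced on $W_V$ by the law of $Z$ and the measure $T^{-3/2}dV$ on $\mathcal V_T$. The latter measure is at most $C$ times $\mathcal W_2(n+1,\operatorname{diag}(T,1))$. If $V$ had that Wishart law, $W_V-\sigma\varepsilon^2I$ would be Wishart with $n+1$ degrees of freedom and a parameter between $\Sigma_T$ and $2\Sigma_T$. Since $n\ge p$, the density of $P_T$ is therefore at most

$$C\,|\Sigma_T|^{-(n+1)/2}\,|W|^{(n-p)/2}\,e^{-\operatorname{tr}(\Sigma_T^{-1}W)/4}.$$

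It follows that

$$P_T\le C\,\mathcal W_p(n,4\Sigma_T). \tag{2.17}$$

Another Gaussian integration, with $(\Sigma+2\varepsilon^2I)^{-1}\ge\Omega/2$, shows that for $V\in\mathcal V_T$,

$$\big(E^Ze^{-\operatorname{tr}(\Sigma^{-1}W_V)}\big)^{1/2}\le\exp\{-\tfrac12\sigma\varepsilon^2\operatorname{tr}\Sigma^{-1}-c\,(TA+D)\},$$

where $A$ and $D$ are evaluated at $(u,z)=(e_1,e_2)$. Also $T^{3/2}e^{-cT\hat A}\le C\hat A^{-3/2}$. Integrating against $\bar\nu$ with $(u,z)$ fixed is the same as integrating against $\nu$ with $(u,z)$ random. Therefore Minkowski's inequality gives, for any fixed $c_0>0$,

$$r^{p-2}\,T^{3/2}e^{-c_0T/r^2}\,\|\bar m(re_1,\cdot)\|_{L^2(P_T)}\le C\,\mathcal I_{\lambda'}(r), \tag{2.18}$$

where $\lambda'=\lambda'(\sigma)$ may be taken in $(0,\sigma/4]$.

Choose $c_0$ so that $|y_r|\le CT^{-1/2}e^{-2c_0T/r^2}$ on $\mathcal V_T$. Apply the Cauchy–Schwarz inequality on each $\mathcal V_T$ in (2.15). By (2.16) and (2.18),

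$$|F(r)|\le C\gamma(r)\big[\varepsilon^{-1/4}\mathcal I_{\lambda'}(r)+\varepsilon^{q/4-K_1}r^{p+4}\big], \tag{2.19}$$

where

$$\gamma(r)=\sum_TT^{-1/2}e^{-c_0T/r^2}\,\|G(re_1,\cdot)\|_{L^2(P_T)} .$$

By (2.17) and Lemma 2.1, for $1\le L\le e^{1/(8\varepsilon)}$,

$$\int_L^{2L}\gamma\,dr\le C\varepsilon^{1/2}\sum_Te^{-c_0T/(4L^2)}\Big(1+\frac{\sqrt T}L\Big)^{(p-2)/2}\le C\varepsilon^{1/2}\log(2L). \tag{2.20}$$

*Conclusion.* Choose $a>0$, an integer $j$, and $q$ so that

$$a(2-b)>K_1,\qquad j/8>K_1+ap,\qquad q/4>K_1+a(p+4).$$

This is possible because $b<2$. Let $\lambda_0=1$ and $\lambda_{i+1}=\lambda'(\lambda_i/3)$. For $0\le i\le j$, put

$$R_i=2^i\varepsilon^{-a},\qquad\Theta_i=\sup_{1\le r\le R_i}\mathcal I_{\lambda_i}(r).$$

Fix $i<j$ and take $\sigma=\lambda_i/3$. For small $\varepsilon$, (2.20) gives

$$\int_1^{R_{i+1}}\gamma\,dr\le C\varepsilon^{1/2}\log^2(2R_{i+1})\le\varepsilon^{3/8}.$$

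In (2.14), take any $r_1\in[1,R_i]$ and average over $r_2\in[R_i,2R_i]$. By (2.12), (2.13) and (2.19),

$$\Theta_i\le C\varepsilon^{a(2-b)-K_1}+C\varepsilon^{q/4-K_1-a(p+4)}+C\varepsilon^{1/8}\Theta_{i+1}.$$

The first two terms tend to zero with $\varepsilon$, and $\Theta_j\le C\varepsilon^{-K_1-ap}$ by (2.12). The number $j$ of steps does not depend on $\varepsilon$, so

$$\mathcal I_1(1)\le\Theta_0\le o(1)+C\varepsilon^{j/8-K_1-ap}\longrightarrow0 .$$

This contradicts (2.11), and Theorem 1.1 is proved. □

## 3. Proof of Theorem 1.2

We solve a restricted Bayes problem in the sense of Hodges and Lehmann (1952). The main point is to keep its Lagrange multipliers from blowing up. Write

$$\Delta(g;\vartheta)=E_\vartheta|X+g-\theta|^2-\operatorname{tr}\Sigma,\qquad v(\vartheta)=[\operatorname{tr}\Sigma^{-1}\,(1+\theta'\Sigma^{-1}\theta)]^{-1},$$

and note that $v\ge w_{2,2}$. The following lemma uses the double integration by parts of Gleser (1986).

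**LEMMA 3.1.** *There is a function $g_0$ such that $\Delta(g_0;\vartheta)\le-c\,v(\vartheta)$ for all $\vartheta$.*

PROOF. Write $W=SS'$, where the $n$ columns $S_k$ are independent $N_p(0,\Sigma)$ vectors. Let

$$f=[\operatorname{tr}W^{-1}\,(1+x'W^{-1}x)]^{-1},\qquad H=-f\,S'W^{-1}x .$$

Differentiation gives

$$g_*:=\sum_k\nabla_{S_k}H_k=-f\Big[\Big(n-p-1+\frac{2x'W^{-1}x}{1+x'W^{-1}x}\Big)I+\frac{2W^{-1}}{\operatorname{tr}W^{-1}}\Big]W^{-1}x,$$

so $|g_*|^2\le Cf$. Each partial derivative of $H$ in $S$ is likewise bounded by $Cf^{1/2}\le C\|S\|$, and $|H|\le1/\operatorname{tr}W^{-1}$. Thus $H$, set equal to zero when $W$ is singular, is locally Lipschitz in $S$.

Integration by parts in $S$ gives $E^Sg_*=\Sigma^{-1}E^S[SH]=-\Sigma^{-1}x\,E^Sf$. Integration by parts in $X$ then gives

$$E_\vartheta(X-\theta)'g_*=-E_\vartheta\operatorname{div}_x(fx)\le-(p-2)E_\vartheta f .$$

A small positive multiple $g_0$ of $g_*$ therefore satisfies $\Delta(g_0;\vartheta)\le-cE_\vartheta f$. Finally, $f\ge v/3$ on the event $\{W\ge\Sigma,\ |\Sigma^{-1/2}(X-\theta)|\le1\}$. This event has a positive probability not depending on $\vartheta$. □

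Let $\delta_1=X+g_1$ and $\vartheta_0=(0,I)$. Consider minimizing $\Delta(g;\vartheta_0)$ subject to

$$\Delta(g;\vartheta)\le t\,\Delta(g_1;\vartheta) \tag{3.1}$$

for all $\vartheta$. By convexity, $\hat g=tg_1+(1-t)g_0$ satisfies

$$\Delta(\hat g;\vartheta)\le t\,\Delta(g_1;\vartheta)-c(1-t)\,v(\vartheta). \tag{3.2}$$

Let $\vartheta_1,\vartheta_2,\dots$ be dense in the parameter space, and first impose (3.1) only at $\vartheta_1,\dots,\vartheta_j$. A minimizer $g^{(j)}$ exists by weak compactness in $L^2(\sum_{i=0}^jP_{\vartheta_i})$. The problem is convex, and it is strictly feasible by (3.2). By the Lagrange multiplier theorem [Luenberger (1969), Section 8.3], there are $a_{ij}\ge0$ such that $g^{(j)}$ minimizes

$$\Delta(g;\vartheta_0)+\sum_{i=1}^ja_{ij}\,[\Delta(g;\vartheta_i)-t\,\Delta(g_1;\vartheta_i)] \tag{3.3}$$

without constraint, and the minimum equals $\Delta(g^{(j)};\vartheta_0)\ge-p$.

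Let $\nu_j$ put mass 1 at $\vartheta_0$ and mass $a_{ij}$ at $\vartheta_i$. Then $X+g^{(j)}=\delta_{\nu_j}$ almost everywhere. Evaluating (3.3) at $\hat g$, and using $\Delta(g_1;\vartheta_0)\le0$, we obtain

$$\int v\,d\nu_j\le\frac p{c(1-t)} .$$

Along a subsequence, the measures $v\,d\nu_j$ converge vaguely to a finite measure $v\,d\nu$, with $\nu(\{\vartheta_0\})\ge1$. In particular, $\nu$ satisfies (1.3) with $b=K=2$.

Fix $x$ and $W>0$. By (2.1), the integrands in (1.2), divided by $v$, are bounded by

$$C_{x,W}\;l^{-n/2}\exp\{-c_W\tau-\tfrac14|\Sigma^{-1/2}(x-\theta)|^2\}.$$

They are thus continuous functions of $\vartheta$ which vanish at infinity on the parameter space. Hence $\delta_{\nu_j}\to\delta_\nu$ pointwise along the subsequence.

Put $g=\delta_\nu-X$. By Fatou's lemma, $g$ satisfies (3.1) at every $\vartheta_i$. The left side of (3.1) is lower semicontinuous in $\vartheta$. The right side is continuous, being an everywhere finite expectation in a regular exponential family. So (3.1) holds everywhere, which is the asserted risk inequality.

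Fatou's lemma also gives $\Delta(g;\vartheta_0)\le\liminf\Delta(g^{(j)};\vartheta_0)$, so $g$ solves the full problem. By strict convexity and the mutual absolute continuity of the $P_\vartheta$, the solution is unique almost everywhere. An estimator with risk everywhere at most that of $\delta_\nu$ would be another solution. Therefore $\delta_\nu$ is admissible.

If the risk of $\delta_1$ is invariant, uniqueness and continuity make $\delta_\nu$ orthogonally equivariant. Every orthogonal image of $\nu$ then has the same generalized Bayes estimator. So does $\bar\nu$, which also satisfies (1.3). This proves Theorem 1.2. □

## 4. Remarks

Condition (1.4) covers many standard proper priors which are not symmetric. Suppose that $\pi$ has a positive density $f$, and that $\Gamma\mapsto\log f(\Gamma\theta,\Gamma\Sigma\Gamma')$ has Lipschitz constant $k(\vartheta)$. Averaging over the $\Gamma$ within distance $1/(1+k)$ of the identity gives $\varrho\le C(1+k)^{p(p-1)/2}$. So (1.4) holds if $k$ has all moments under $\pi$. This is the case when $\Sigma$ is Wishart or inverse Wishart with any scale matrix, and $\theta$ is independently normal or multivariate $t$ with any center and scale matrix. After a translation of $\theta$, it is also the case for the conjugate normal–inverse Wishart priors.

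The proof of Theorem 1.1 uses minimaxity only at covariance matrices whose $p-2$ smallest eigenvalues tend to zero. It says nothing about models in which the smallest eigenvalue has a known lower bound. The same distinction occurs in the results of Gleser described in Section 1 of his 1979 paper.

Two questions remain open. The first is whether some proper prior violating (1.4), for instance one that confines the eigenvectors of $\Sigma$ to a countable set, can have a minimax Bayes estimator. Symmetry of the prior was used only in (2.16). The second is to find a prior as in Theorem 1.2 in closed form; ours is obtained as a limit. By Theorem 1.1, a symmetric candidate cannot have

$$\int_{|\theta|\le r}(1+\operatorname{tr}\Sigma^{-1})^{-K}\,d\nu=O(r^b)\quad\text{as }r\to\infty$$

for any $b<2$ and any $K$.
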